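# Stochastic Approximation for Max-Min Fair Rate Control: Convergence on Arbitrary Networks and Sharp Worst-Case Error Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Abraham and Kumar proved that a distributed stochastic approximation algorithm finds the max-min fair rates of a network with random link capacities and minimum rate guarantees. They assumed unique equilibrium link control parameters, balanced gains and bounded delays. We prove convergence without uniqueness or balance. It is enough that the gains of each link vanish and have infinite sum, that the gain accumulated during a delay vanishes, and that the noise satisfies a Kushner–Clark condition.

We then determine the speed of convergence, assuming bounded delays, bounded gaps between updates and bounded martingale noise. For each fixed routing, gains of order $k^{-2/3}$ give root mean square error $O(k^{-1/3})$ after $k$ steps, uniformly in the capacities, the minimum rates and the initial state. This order is sharp. On a four-link network, no common deterministic gain schedule with values in $[0,1/3]$ has a smaller worst-case order, whatever post-processing is applied to the rates. If the links use running averages of their capacity samples, gains of order $k^{-1/2}$ attain the statistically optimal order $k^{-1/2}$.

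## 1 Introduction

Consider elastic sessions with fixed routes in a network whose available link capacities fluctuate at random. Each link holds one number, its *link control parameter* (LCP). A source sends at the smallest LCP on its route, or at its guaranteed minimum rate if that is larger. From time to time a link adds to its LCP a small multiple of the difference between its measured capacity and its load. The links keep no per-session state, have no common clock, and work with delayed information. We ask when the session rates converge to the max-min fair allocation, and how fast.

The additive update goes back to Hayden [6], and Mosely [9] studied asynchronous versions with constant capacities. Other distributed schemes for constant capacities, such as [5], keep information about individual sessions. The stochastic approximation version is due to Abraham and Kumar [1, 2]. Their main result [1, Theorem 4.1] is almost sure convergence under the following hypotheses.

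- Exactly one LCP vector produces the fair rates. This fails whenever some link has spare capacity.
- Every link updates with positive frequency, and the gain sequences are square summable and balanced across the links.
- The delays are bounded, and the noise is a bounded martingale difference plus a vanishing term.

Their theorem gives no error bound, and we know of none in later work on this iteration.

The closest later result is that of Voice and Raina [13], for the related Rate Control Protocol. They prove that the rates in a deterministic fluid model without delays converge globally, even when the link variables have many equilibria. With delays they prove local stability, assuming one bottleneck per route.

The general theory of asynchronous stochastic approximation does not settle our questions. The results in [4, 15] need balance conditions, and the treatment of unbounded delays in [11] uses a common gain. Tsitsiklis [12] allows unrelated gains, but needs a monotone map or a maximum norm contraction, and the map here is in general neither. The $k^{-1/2}$ rate of averaged iterates [10] concerns a fixed, regular root.

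We make three contributions.

1. **Convergence.** Theorem 4.1 removes the uniqueness, frequency and balance hypotheses. It also covers a class of unbounded delays and, for harmonic gains, all integrable stationary ergodic capacity samples.
2. **Error bounds.** Under regular timing and bounded martingale noise, Theorem 4.2 gives a finite-time bound. Its constant depends on the routing, but not on the capacities or on how nearly the bottlenecks tie. It yields the order $k^{-1/3}$ with raw capacity samples and $k^{-1/2}$ with averaged samples. For a fixed network and sufficiently large harmonic gains, Theorem 4.3 gives the almost sure order $\sqrt{\log\log k/k}$.
3. **Lower bounds.** Theorem 4.4 shows that $k^{-1/3}$ cannot be improved with raw samples and common deterministic gains at most $1/3$. This holds even if the gains are tuned to the horizon and the rates are post-processed. Proposition 4.1 gives a weaker conclusion for arbitrary link-dependent deterministic gains.

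Several ingredients are borrowed. Induction over the levels of the fair allocation is used in [1] and [13], and following the least LCP among the bottlenecks of a session is a device from [13]. Weighted sums are a standard way to build Lyapunov functions for cascades, and comparison with a noiseless trajectory is the ODE method [8]. It is known from [16] that a nonsmooth drift can turn noise into a bias of the order of the square root of the gain. What we add is a Lyapunov function whose Lipschitz constant does not depend on the capacities, a rounding argument that removes near ties, and a network in which the bias conceals the true bottleneck.

Section 2 recalls max-min fairness, and Section 3 explains what slows the algorithm down. Section 4 states the assumptions and results. Section 5 constructs the Lyapunov function and proves convergence. Sections 6 and 7 prove the upper and lower bounds, and Section 8 concludes. Four technical lemmas are proved in the Appendix.

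### 1.1 Model and Notation

We write $t^+=\max(t,0)$ and $[t]_0^U=\min(U,t^+)$. The norm $\|\cdot\|$ is the maximum norm.

- $\mathcal S,\mathcal L$: the finite sets of sessions and links.
- $\mathcal L_s,\mathcal S_l$: the links of session $s$ and the sessions of link $l$, all nonempty. Together these sets are called the *routing*.
- $n=\max_l|\mathcal S_l|$.
- $\mu_s\ge 0$: the minimum rate of session $s$.
- $C_l$: the nominal capacity of link $l$, with respect to which fairness is defined.
- $U_l$: the level at which the LCP of link $l$ is truncated ($C_l^{max}$ in [1]). We put $U=\max_lU_l$ and $\mathcal X=\prod_l[0,U_l]$.

The network always satisfies $\sum_{s\in\mathcal S_l}\mu_s<C_l\le U_l$ for every $l$. For $x\in\mathcal X$ define

$$R_s(x)=\max\Big(\mu_s,\min_{j\in\mathcal L_s}x_j\Big),\qquad h_l(x)=C_l-\sum_{s\in\mathcal S_l}R_s(x).$$

The map $R$ is 1-Lipschitz, $h$ is $n$-Lipschitz, and $\|h\|\le nU$.

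## 2 Max-Min Fairness with Minimum Rates: A Short Review

**Definition 2.1** A rate vector $r$ is *feasible* if $r_s\ge\mu_s$ for all $s$ and $\sum_{s\in\mathcal S_l}r_s\le C_l$ for all $l$. It is *max-min fair* if it is feasible and every feasible change that raises some $r_u$ lowers some $r_s$ with $r_s\le r_u$.

**Definition 2.2** A link $l\in\mathcal L_u$ is a *bottleneck* for session $u$ if $\sum_{s\in\mathcal S_l}r_s=C_l$ and $r_s\le\max(\mu_s,r_u)$ for all $s\in\mathcal S_l$.

**Theorem 2.1** ([3]; see [1, Section 2]) *There is a unique max-min fair vector $r^*$. A feasible vector is max-min fair if and only if every session has a bottleneck.*

Our proofs will perturb the data, so we name the properties that must be preserved.

**Definition 2.3** An *instance* is a triple $(C,\mu,r^*)$ with $\mu_s\ge0$ and $C_l\le U_l$, in which $r^*$ is feasible and every session has a bottleneck. The *slack* of link $l$ is $d_l=C_l-\sum_{s\in\mathcal S_l}r_s^*$. The instance is *$\Delta$-separated* if

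(i) any two of the numbers $r_s^*,\mu_s$ ($s\in\mathcal S$) are equal or differ by at least $\Delta$, and

(ii) every slack is zero or at least $\Delta$.

An instance is allowed to have $\sum_{s\in\mathcal S_l}\mu_s=C_l$. Distances between instances are measured in the maximum norm. Every instance is $\Delta$-separated for some $\Delta>0$, since exact ties are permitted.

## 3 What Slows the Algorithm Down

Without noise or delay the iteration is

$$\eta_l(k+1)=\big[\eta_l(k)+a_l(k)h_l(\eta(k))\big]_0^{U_l},$$

where $a_l(k)\ge0$ is the gain.

**Example 3.1** One session with $\mu=0$ crosses two links. Let $U_1=U_2=12$, $C_1=\eta_1(0)=6$, $C_2=6-\delta$ and $\eta_2(0)=12$, where $0\le\delta\le1$. The fair rate is $6-\delta$. While $\eta_2\ge6$, the session sends at rate 6, $\eta_1$ does not move, and $\eta_2$ falls by $\delta a_2(i)$ at step $i$. Hence the error at step $k$ is still $\delta$ whenever

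$$\delta\sum_{i<k}a_2(i)\le6. \tag{1}$$

Thus near ties are resolved slowly. For gains of order $1/k$, the worst error over all capacities is at least of order $1/\log k$. For gains of order $k^{-\alpha}$ with $\alpha<1$, it is at least of order $k^{-(1-\alpha)}$.

Larger gains let in more noise, and one expects fluctuations of order $k^{-\alpha/2}$. The two effects balance at $\alpha=2/3$. We shall prove that no routing has a worse exponent than this calculation suggests. We shall also prove that the balance cannot be evaded by using large common gains first and small ones later.

## 4 The Asynchronous Algorithm and the Main Results

Events are indexed by the ticks $k=0,1,\dots$ of a notional global clock. Any set of links may update at a tick. Link $l$ uses the gain $a_l(k)\ge0$, which is zero if it does not update, and a measured capacity $C_l(k)$. The rate of session $s$ as seen by link $l$, and its rate at the source, are

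$$r_{sl}(k)=\max\Big(\mu_s,\min_{j\in\mathcal L_s}\eta_j(k-\tau^s_{lj}(k))\Big),\qquad r_s(k)=\max\Big(\mu_s,\min_{j\in\mathcal L_s}\eta_j(k-\tau^s_j(k))\Big).$$

All delays lie in $\{0,\dots,k\}$. Let $\tau_j(k)$ be the largest delay with which $\eta_j$ is read at tick $k$. Put

$$A_l(m,k)=\sum_{i=m}^{k-1}a_l(i),\qquad \Xi_l(m,k)=\sum_{i=m}^{k-1}a_l(i)\big(C_l(i)-C_l\big).$$

### 4.1 Assumptions

The first three assumptions are used for convergence. They concern a single sample path, and none of them compares the gains of different links.

**Assumption 4.1** For each $l$, $a_l(k)\to0$ and $\sum_ka_l(k)=\infty$.

**Assumption 4.2** For each $j$, $A_j(k-\tau_j(k),k)\to0$.

**Assumption 4.3** As $m\to\infty$,

$$\epsilon(m):=\max_l\sup_{m\le i\le k}\frac{|\Xi_l(i,k)|}{1+A_l(i,k)}\to0.$$

Assumption 4.2 is the delay condition of [11], imposed link by link. For gains $O(1/k)$ it allows all delays that are $o(k)$.

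Assumption 4.3 is a form of the Kushner–Clark condition [8, 14]. It holds almost surely in each of the following cases.

(a) $C_l(k)=C_l+\omega_l(k)+\beta_l(k)$, where almost surely $\sum_ka_l(k)\omega_l(k)$ converges and $\beta_l(k)\to0$.

(b) The samples used at the successive updates of link $l$ are stationary, ergodic and integrable with mean $C_l$, and the $\nu$th update has gain $c_l/\nu$.

Case (a) is immediate. In case (b), the centred partial sums satisfy $|S_\nu|\le\varepsilon\nu$ for large $\nu$, by the ergodic theorem. Summation by parts then gives $|\Xi_l|\le\varepsilon(2c_l+A_l)$ on all late intervals.

The hypotheses of [1] imply Assumptions 4.1–4.3. There, every link updates infinitely often, its gains are square summable but not summable, and the delays are bounded. The series in (a) converges because it is an $L^2$-bounded martingale.

For error bounds we need quantitative hypotheses. Given an integer $B\ge1$, call $\{jB,\dots,jB+B-1\}$ a *frame*. Let $\bar a_l(k)$ be the average of $a_l$ over the frame containing $k$.

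**Assumption 4.4** There are constants $B,D,\kappa\ge1$, $c>0$ and $\alpha\in(0,1]$ such that, with $a(k)=c(k+B)^{-\alpha}$,

$$\tau_l(k)\le D,\qquad a(k)\le\bar a_l(k)\le\kappa a(k)\qquad\text{for all }l,k.$$

The gain condition holds, for suitable $c$ and $\kappa$, if each link updates at least once per frame and uses the gain $c_l\nu^{-\alpha}$ at its own $\nu$th update. So the links need not know the global clock.

**Assumption 4.5** $C_l(k)=C_l+\omega_l(k)+\beta_l(k)\in[0,U]$. For some filtration $(\mathcal F_k)$, the gain $a_l(k)$ is $\mathcal F_k$-measurable, $\omega_l(k)$ is $\mathcal F_{k+1}$-measurable, $\mathbb E[\omega_l(k)\mid\mathcal F_k]=0$, and $|\omega_l(k)|\le\sigma\le U$.

We speak of *raw samples* when $\beta=0$.

### 4.2 The Update Expression and Its Error

Starting from any $\eta(0)\in\mathcal X$, the algorithm of [1] is

$$\eta_l(k+1)=\Big[\eta_l(k)+a_l(k)\Big(C_l(k)-\sum_{s\in\mathcal S_l}r_{sl}(k)\Big)\Big]_0^{U_l}. \tag{2}$$

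**Theorem 4.1** *For every network, $r(k)\to r^*$ on every sample path that satisfies Assumptions 4.1–4.3. If only one $x\in\mathcal X$ has $R(x)=r^*$, then also $\eta(k)\to x$.*

**Theorem 4.2** *Let Assumptions 4.4 and 4.5 hold with $\alpha<1$. Put*

$$\bar\beta(k)=\Big(\mathbb E\max_l\max_{k/2\le i\le k}\beta_l(i)^2\Big)^{1/2}.$$

*Then for all $k\ge1$,*

$$\big(\mathbb E\|r(k)-r^*\|^2\big)^{1/2}\le K\Big(k^{-(1-\alpha)}+\sigma k^{-\alpha/2}+k^{-\alpha}+\bar\beta(k)\Big). \tag{3}$$

*The constant $K$ depends only on the routing and on $U,B,D,\kappa,c,\alpha$. It does not depend on $C$, $\mu$ or $\eta(0)$.*

**Corollary 4.1** *Let Assumption 4.4 hold, and let the links observe raw samples satisfying Assumption 4.5. With $K$ depending on the same quantities as in Theorem 4.2:*

*(i) If $\alpha=2/3$ and (2) uses the raw samples, the root mean square error is at most $Kk^{-1/3}$.*

*(ii) If $\alpha=1/2$ and each link uses in (2) the mean of the samples taken at its updates so far, the root mean square error is at most $Kk^{-1/2}$.*

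The use of such a mean is among the options allowed in [1]. No algorithm, even a centralized one, can improve the order in (ii). For one link, one session and independent samples in $\{0,U\}$, the task is to estimate a Bernoulli mean, and the classical minimax error for that task has order $k^{-1/2}$.

When the network is held fixed, raw samples also give a fast asymptotic rate.

**Theorem 4.3** *Let Assumptions 4.4 and 4.5 hold with $\alpha=1$, $c>1/2$ and $\beta=0$. For every fixed network, almost surely,*

$$\|r(k)-r^*\|=O\Big(\sqrt{\log\log k/k}\Big).$$

One link with one session shows that this is sharp. With gain $1/(k+1)$ the iterate is the sample mean, so the order is attained by the law of the iterated logarithm. With gain $c/(k+1)$ and $c<1/2$, even the noiseless error has order $k^{-c}$. By Example 3.1, the bound in Theorem 4.3 cannot be uniform in the capacities.

The last two results show that Corollary 4.1(i) is sharp.

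**Theorem 4.4** *There is a routing with four links and five sessions, with $\mu=0$, $U_l=12$ and a fixed initial vector, that has the following property.*

*Let $k\ge1$. Let all links update without delay, using common deterministic gains $a_0,\dots,a_{k-1}\in[0,1/3]$, which may depend on $k$. Let link 1 measure its capacity with independent, equiprobable $\pm1$ errors, and let the other links measure theirs exactly. Then for every function $\hat r$ of the history $(r(0),\dots,r(k))$ there is a capacity vector for which*

$$\mathbb P\big(\|\hat r-r^*\|\ge k^{-1/3}/200\big)\ge0.45.$$

Every link in this routing carries three sessions, so $1/3$ is Hayden's constant gain. The theorem applies to $\hat r=r(k)$ and to every time average of the rates.

**Proposition 4.1** *Take the routing and truncation levels of Example 3.1, with no delays and arbitrary deterministic gain sequences $a_1(\cdot),a_2(\cdot)\ge0$. Let $e(k)$ be the supremum of the root mean square error at tick $k$ over capacities, initial vectors and raw samples with $\sigma=1$. Then $\limsup_k k^{1/3}e(k)>0$.*

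The upper bounds are proved in two steps.

1. We attach piecewise linear potentials to the levels of the fair allocation. Each potential decreases, up to errors caused by earlier ones. Induction gives Theorem 4.1, and a weighted sum of the potentials is a Lyapunov function.
2. The decrease of this function is limited by the separation $\Delta$, which may be arbitrarily small. We therefore use the Lyapunov function of a nearby, better separated instance, chosen for each sample path.

## 5 A Lyapunov Function for the Iteration

Fix a $\Delta$-separated instance and put $g=\Delta/(n+1)$.

### 5.1 A Partition of the Sessions and Its Potentials

Let $\rho_1<\dots<\rho_M$ be the distinct fair rates, and let $\mathcal S^i=\{s:r_s^*=\rho_i\}$. Define

$$p_l=\begin{cases}\infty,&d_l>0,\\ \max\{r_s^*:s\in\mathcal S_l,\ r_s^*>\mu_s\},&d_l=0,\end{cases}$$

with $\max\emptyset=-\infty$. Two facts follow from the definitions.

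- The set of bottlenecks of $u$ is $\mathcal B_u=\{j\in\mathcal L_u:p_j\le r_u^*\}$, and it is nonempty.
- If $r_s^*>\mu_s$, then $p_l\ge r_s^*$ for all $l\in\mathcal L_s$.

Let $\mathcal L^i$ be the set of links that carry a session of $\mathcal S^i$ and have $p_l\ge\rho_i$. For $l\in\mathcal L^i$, put $\theta_l^i=\rho_i$ if $p_l=\rho_i$, and $\theta_l^i=\rho_i+g$ if $p_l>\rho_i$. The *potentials* are

$$z_l^i(x)=(\theta_l^i-x_l)^+\quad(l\in\mathcal L^i),\qquad v_u(x)=\Big(\min_{j\in\mathcal B_u}x_j-r_u^*\Big)^+\quad(u\in\mathcal S).$$

A large potential may decrease slowly, as in Example 3.1. What matters is that it then has little effect on the rates. To record this, define

$$\hat z_l^i(x)=\max\Big\{\min(z_l^i(x),g),\ \max_{s\in\mathcal S_l\cap\mathcal S^i}\big(\rho_i-\max(\mu_s,x_l)\big)\Big\},$$

$$\hat v_u(x)=\max\big\{\min(v_u(x),g),\ R_u(x)-r_u^*\big\}.$$

Since $\rho_i\le\theta_l^i$ and $\mu_u\le r_u^*$,

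$$\min(z_l^i,g)\le\hat z_l^i\le z_l^i,\qquad \min(v_u,g)\le\hat v_u\le v_u. \tag{4}$$

Arrange the potentials in $2M$ stages:

$$V_{2i-1}=\sum_{l\in\mathcal L^i}z_l^i,\qquad V_{2i}=\sum_{u\in\mathcal S^i}v_u.$$

Define $\hat V_q$ in the same way from the hatted functions, and put $E_q=\sum_{q'<q}\hat V_{q'}$. For $s\in\mathcal S^i$ we have

$$-\hat V_{2i-1}(x)\le R_s(x)-r_s^*\le\hat v_s(x). \tag{5}$$

The right inequality holds by definition. The left one is trivial if $r_s^*=\mu_s$. Otherwise, the link $l$ that minimizes $x_l$ on $\mathcal L_s$ belongs to $\mathcal L^i$, and $r_s^*-R_s(x)\le\hat z_l^i(x)$.

**Lemma 5.1** *Let $x\in\mathcal X$.*

*(a) If $l\in\mathcal L^i$, then $\theta_l^i\le U_l$ and*

$$h_l(x)\ge\hat z_l^i(x)-n(x_l-\theta_l^i)^+-E_{2i-1}(x).$$

*(b) If $u\in\mathcal S^i$ and $j\in\mathcal B_u$, then*

$$h_j(x)\le-\hat v_u(x)+(n+1)E_{2i}(x).$$

**Proof:** (a) Write $\theta=\theta_l^i$ and

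$$G(t)=d_l+\sum_{s\in\mathcal S_l:\ r_s^*\ge\rho_i}\big(r_s^*-\max(\mu_s,t)\big).$$

This function is nonincreasing and $n$-Lipschitz. Use (5) for the sessions of $\mathcal S_l$ with $r_s^*<\rho_i$, and $R_s(x)\le\max(\mu_s,x_l)$ for the others. This gives

$$h_l(x)\ge G(x_l)-E_{2i-1}(x).$$

For $t\le\rho_i$ all the terms of $G(t)$ are nonnegative. We distinguish two cases.

- If $p_l=\rho_i$, some $s\in\mathcal S_l$ has $r_s^*=\rho_i\ge\mu_s+\Delta$. Hence $G(t)\ge\min(\theta-t,\Delta)$ for $t\le\theta$.
- If $p_l>\rho_i$, then either $d_l>0$ or some $s\in\mathcal S_l$ has $r_s^*>\max(\mu_s,\rho_i)$. Separation gives $G(\rho_i)\ge\Delta$. Hence $G(t)\ge\Delta-ng=g$ for $t\le\theta$.

In both cases $G(t)\ge\min(\theta-t,g)\ge0$ for $t\le\theta$. For such $t$ and for $s\in\mathcal S_l\cap\mathcal S^i$, we also have $G(t)\ge\rho_i-\max(\mu_s,t)$. Indeed, the right side is one of the nonnegative terms of $G$ when $t\le\rho_i$, and it is negative otherwise. Therefore $G(x_l)\ge\hat z_l^i(x)$ when $x_l\le\theta$.

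When $x_l>\theta$, we have $\hat z_l^i(x)=0$ and $G(x_l)\ge-n(x_l-\theta)$. This proves the inequality. Finally, $l$ carries a session of $\mathcal S^i$, so $0\le G(\theta)\le C_l-\theta$. Thus $\theta\le U_l$.

(b) Link $j$ is saturated, so $h_j(x)=\sum_{s\in\mathcal S_j}(r_s^*-R_s(x))$. Each $s\in\mathcal S_j$ has $r_s^*=\mu_s$ or $r_s^*\le\rho_i$. By (5), each term is therefore at most $E_{2i}(x)$. With $e=(R_u(x)-\rho_i)^+$, the term of $u$ is at most $E_{2i}(x)-e$. Hence

$$h_j(x)\le-e+nE_{2i}(x).$$

It remains to show that $\min(v_u(x),g)\le e+E_{2i}(x)$. Let $l$ minimize $x_l$ on $\mathcal L_u$, so that $e=(x_l-\rho_i)^+$. If $l\in\mathcal B_u$, then $e=v_u(x)$. Otherwise $l\in\mathcal L^i$ and $\theta_l^i=\rho_i+g$, so

$$e\ge g-\min(z_l^i(x),g)\ge g-E_{2i}(x).\qquad\square$$

**Lemma 5.2** *Let $\kappa\ge1$ and $0<\lambda<1$. There is a constant $K_0$, depending only on the routing, $\kappa$ and $\lambda$, and a positive linear combination $W$ of the potentials, such that:*

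*(i) $W$ is $K_0$-Lipschitz, and $\|R(x)-r^*\|\le W(x)\le K_0U$ on $\mathcal X$.*

*(ii) If $x\in\mathcal X$ and $x_l'=[x_l+b_lh_l(x)]_0^{U_l}$, where $0<a\le b_l\le\kappa a\le1/n$ for all $l$, then*

$$W(x')\le W(x)-\lambda a\min(W(x),g).$$

**Proof:** Since $\theta_l^i\le U_l$, we have $z_l^i(x')\le(\theta_l^i-x_l-b_lh_l(x))^+$. By Lemma 5.1(a) and $nb_l\le1$, the expression inside the brackets is at most

$$z_l^i(x)-a\hat z_l^i(x)+\kappa aE_{2i-1}(x).$$

This quantity is nonnegative by (4), so it bounds $z_l^i(x')$.

For $u\in\mathcal S^i$, let $j$ minimize $x_j$ on $\mathcal B_u$. Since $\rho_i\ge0$, Lemma 5.1(b) gives in the same way

$$v_u(x')\le(x_j+b_jh_j(x)-\rho_i)^+\le v_u(x)-a\hat v_u(x)+\kappa a(n+1)E_{2i}(x).$$

Put $\Lambda=\kappa(n+1)(|\mathcal L|+|\mathcal S|)$. Summing within a stage gives

$$V_q(x')\le V_q(x)-a\hat V_q(x)+a\Lambda E_q(x).$$

Define

$$Q=1+\frac{\Lambda}{1-\lambda},\qquad W=\sum_{q=1}^{2M}Q^{2M-q}V_q.$$

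Since $\Lambda\sum_{q'>q}Q^{2M-q'}\le(1-\lambda)Q^{2M-q}$, we obtain

$$W(x')\le W(x)-\lambda a\sum_qQ^{2M-q}\hat V_q(x).$$

By (4), the last sum is at least $g$ if some potential is at least $g$, and it equals $W(x)$ otherwise. This proves (ii).

Each potential is 1-Lipschitz and takes values in $[0,U]$. Together with (4) and (5), this proves (i) with $K_0=2|\mathcal S|(|\mathcal L|+|\mathcal S|)Q^{2|\mathcal S|}$. $\square$

### 5.2 Proving Theorem 4.1

We need two lemmas about truncated sums. The first is a discrete form of the Lipschitz property of the Skorokhod map on an interval; see [7].

**Lemma 5.3** *Let $x(i+1)=[x(i)+\phi(i)]_0^U$ and $y(i+1)=[y(i)+\psi(i)]_0^U$, with $x(m)=y(m)\in[0,U]$. Then for $k\ge m$,*

$$|x(k)-y(k)|\le\max_{m\le i\le k}\Big|\sum_{t=i}^{k-1}\big(\phi(t)-\psi(t)\big)\Big|.$$

**Lemma 5.4** *Let Assumptions 4.1–4.3 hold. Then $r(k)-R(\eta(k))\to0$. Moreover, for any $\gamma>0$:*

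*(i) Let $\mathcal J$ be a nonempty set of links and let $t\ge0$. Suppose that, for all large $k$, $\min_{j\in\mathcal J}\eta_j(k)>t$ implies $h_j(\eta(k))\le-\gamma$ for all $j\in\mathcal J$. Then $\limsup_k\min_{j\in\mathcal J}\eta_j(k)\le t$.*

*(ii) Let $t\le U_l$. Suppose that, for all large $k$, $\eta_l(k)<t$ implies $h_l(\eta(k))\ge\gamma$. Then $\liminf_k\eta_l(k)\ge t$.*

Both lemmas are proved in the Appendix.

**Proof of Theorem 4.1:** Choose $\Delta$ so that the given instance is $\Delta$-separated. We show by induction on $q$ that $V_q(\eta(k))\to0$. If this holds for all earlier stages, then $E_q(\eta(k))\to0$ by (4). Fix $\gamma\in(0,g/2]$.

Let $q=2i-1$ and $l\in\mathcal L^i$. By Lemma 5.1(a), for large $k$, $\eta_l(k)<\theta_l^i-2\gamma$ implies $h_l(\eta(k))\ge\gamma$. Lemma 5.4(ii) gives $\limsup_k z_l^i(\eta(k))\le2\gamma$.

Let $q=2i$ and $u\in\mathcal S^i$. By Lemma 5.1(b), for large $k$, $\min_{j\in\mathcal B_u}\eta_j(k)>\rho_i+2\gamma$ implies $h_j(\eta(k))\le-\gamma$ for all $j\in\mathcal B_u$. Lemma 5.4(i) gives $\limsup_k v_u(\eta(k))\le2\gamma$.

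Letting $\gamma\downarrow0$ completes the induction. By (4) and (5), $R(\eta(k))\to r^*$, and hence $r(k)\to r^*$. Every limit point $x$ of $\eta(k)$ satisfies $R(x)=r^*$. Since $\mathcal X$ is compact, the last assertion follows. $\square$

## 6 Upper Bounds on the Error

In this section $K$ denotes constants that depend only on the quantities listed in Theorem 4.2. Under Assumptions 4.4 and 4.5 we have $a_l(i)\le B\kappa a(i)$, so step $i$ moves an LCP by at most $nUB\kappa a(i)$. Also $a(i-t)\le(1+t)a(i)$ for $0\le t\le i$. Hence

$$\|\eta(i)-\eta(i')\|\le Ka(i)\qquad\text{whenever }|i-i'|\le B+D. \tag{6}$$

The next lemma turns near ties into exact ties. The change in the data is small compared with the separation that results.

**Lemma 6.1** *For each $\Gamma\ge1$ there is a constant $K_\Gamma$, depending only on $\Gamma$ and the routing, with the following property. For every instance and every $\varepsilon>0$, there are $\Delta\in[\varepsilon,K_\Gamma\varepsilon]$ and a $\Delta$-separated instance at distance at most $\Delta/\Gamma$ from the given one.*

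The following lemma evaluates the Lyapunov function of such a nearby instance along the actual iteration. It holds on every sample path.

**Lemma 6.2** *Let Assumptions 4.4 and 4.5 hold. Let $W$ and $g$ be given by Lemma 5.2 for a separated instance at distance at most $\delta$ from the true one. Let $m<m'$ be multiples of $B$ with $\kappa na(m)\le1$ and $T:=\sum_{i=m}^{m'-1}a(i)\le T_0$. Put*

$$N=\max_l\max_{m\le i\le i'\le m'}|\Xi_l(i,i')|.$$

*Then*

$$W(\eta(m'))\le W(\eta(m))-(1-e^{-\lambda T})\min\big(W(\eta(m)),g\big)+K_1\big(N+a(m)+\delta\big), \tag{7}$$

$$\max_{m\le i\le m'}W(\eta(i))\le W(\eta(m))+K_1\big(N+a(m)+\delta\big). \tag{8}$$

*Here $K_1$ depends only on $\lambda$, $T_0$ and the quantities listed in Theorem 4.2.*

Both lemmas are proved in the Appendix.

**Proof of Theorem 4.2:** The error never exceeds $U$, so we may assume that $k$ exceeds a constant. Take $\lambda=1/2$ and $T_0=2$.

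Let $m_0$ be the largest multiple of $B$ not exceeding $k$. Working backwards, choose as many multiples of $B$ as possible,

$$m_0>m_1>\dots>m_J\ge k/2,$$

such that the sum of $a(i)$ over each block $[m_b,m_{b-1})$ lies in $[1,2]$. For large $k$, each frame in this range has sum at most 1, and $\kappa na(m_J)\le1$. Moreover $J\ge\max(1,k^{1-\alpha}/K)$. Let $N_b$ be the quantity $N$ of Lemma 6.2 for block $b$, and put

$$N^*=\max_{1\le j\le J}\frac1j\sum_{b=1}^jN_b,\qquad \varepsilon_0=N^*+a(m_J)+\frac1J.$$

*Part 1: on every sample path, $\|r(k)-r^*\|\le K\varepsilon_0$.*

Apply Lemma 6.1 with $\Gamma=12(n+1)(K_1+K_0U+1)$ and $\varepsilon=\Gamma\varepsilon_0$. The instance obtained depends on the sample path. This is harmless, because $K_0$ and $K_1$ do not depend on the instance. With $\delta=\Delta/\Gamma$ we have

$$\varepsilon_0\le\delta\le K_\Gamma\varepsilon_0,\qquad g=12(K_1+K_0U+1)\delta.$$

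Write $W_b=W(\eta(m_b))$ and $\zeta_b=K_1(N_b+a(m_J)+\delta)$. Since $1-e^{-1/2}>1/3$, inequality (7) gives

$$W_{b-1}\le W_b-\tfrac13\min(W_b,g)+\zeta_b. \tag{9}$$

By our choice of constants,

$$\sum_{b=1}^j\zeta_b\le2jK_1\delta\le\frac{jg}6\quad(1\le j\le J),\qquad K_0U<\frac{Jg}6.$$

If $W_b>g$ for all $1\le b\le J$, then summing (9) gives $W_0\le K_0U-Jg/6<0$, which is impossible. So let $j\ge1$ be the least index with $W_j\le g$. Summing (9) over $1\le b\le j$ gives

$$W_0\le g-\frac{(j-1)g}3+\frac{jg}6\le2g.$$

The maps $R$ of the two instances differ by at most $\delta$, and so do their fair rates. By Lemma 5.2(i) and (6),

$$\|r(k)-r^*\|\le2g+2\delta+Ka(k)\le K\varepsilon_0.$$

*Part 2: the second moment of $N^*$.*

The gains of one link sum to at most $2\kappa$ over a block. Hence

$$N_b\le N_b^\omega+2\kappa\max_l\max_{k/2\le i\le k}|\beta_l(i)|,$$

where $N_b^\omega$ is defined from the noise $\omega$ alone. Doob's $L^2$ inequality gives

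$$\mathbb E\big[(N_b^\omega)^2\mid\mathcal F_{m_b}\big]\le\bar\sigma^2,\qquad \bar\sigma:=K\sigma k^{-\alpha/2}.$$

The variables $Z_b=N_b^\omega-\mathbb E[N_b^\omega\mid\mathcal F_{m_b}]$ are orthogonal. They satisfy $\mathbb EZ_b^2\le\bar\sigma^2$ and $N_b^\omega\le\bar\sigma+Z_b$. Put $N_b^\omega=Z_b=0$ for $b>J$. Since $N_b^\omega\ge0$, rounding $j$ up to a power of two gives

$$\max_{j\ge1}\frac1j\sum_{b\le j}N_b^\omega\le2\bar\sigma+2\sum_{p\ge0}2^{-p}\Big|\sum_{b\le2^p}Z_b\Big|.$$

The $L^2$ norm of the right side is at most $2\bar\sigma+2\bar\sigma\sum_{p\ge0}2^{-p/2}\le9\bar\sigma$. Thus $N^*$ has $L^2$ norm at most $9\bar\sigma+2\kappa\bar\beta(k)$. Together with Part 1, this proves (3). $\square$

**Proof of Corollary 4.1:** Part (i) is immediate from (3).

For (ii), regard the whole error of the running mean as $\beta_l$, so that Theorem 4.2 applies with $\sigma=0$. This error is a martingale with increments bounded by $U$, divided by the number of samples. Every frame contains an update of every link, so at tick $i$ that number is at least $\lfloor(i+1)/B\rfloor$. Doob's inequality gives $\bar\beta(k)\le Kk^{-1/2}$. Now use (3) with $\alpha=1/2$. $\square$

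**Proof of Theorem 4.3:** Choose $\lambda<1$ with $\lambda c>1/2$. Let $W$ belong to the true instance, so that $\delta=0$. Use the blocks $[B2^b,B2^{b+1})$. Their sums $T_b$ are at most $c$ and tend to $c\log2$.

The squared gains of a link sum to at most $K2^{-b}$ over block $b$. The maximal Azuma–Hoeffding inequality therefore gives

$$\mathbb P(N_b>t)\le2|\mathcal L|\exp(-2^bt^2/K).$$

By the Borel–Cantelli lemma, $N_b=O(\sqrt{2^{-b}\log b})$ almost surely.

Assumptions 4.1–4.3 hold almost surely, by case (a) of Section 4.1. The proof of Theorem 4.1 then shows that $W_b:=W(\eta(B2^b))\to0$, so eventually $W_b\le g$. Fix $\chi$ with $2^{-\lambda c}<\chi<2^{-1/2}$. For large $b$, inequality (7) gives

$$W_{b+1}\le\chi W_b+O\big(\sqrt{2^{-b}\log b}\big).$$

Since $\chi<2^{-1/2}$, it follows that $W_b=O(\sqrt{2^{-b}\log b})$. Inequality (8) extends this bound to the ticks inside the blocks. Lemma 5.2(i) and (6) finish the proof. $\square$

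## 7 Lower Bounds on the Error

In Example 3.1, large gains would find the true bottleneck quickly. We now build a network in which large gains also produce a bias that hides it.

**Proof of Theorem 4.4:** The five sessions have the routes

$$\{1,3\},\quad\{2,3\},\quad\{1,2,4\},\quad\{1,2,4\},\quad\{3,4\}.$$

Take $\eta(0)=(2,2,7,12)$ and $\delta=k^{-1/3}/100$. Consider the two capacity vectors

$$C=(6,\,6,\,11,\,11-\delta'),\qquad \delta'\in\{0,\delta\}.$$

By Theorem 2.1, the fair rates are $(2,2,2,2,7-\delta')$.

Drive both systems by the same errors $\omega_i\in\{-1,1\}$. We show that their rate histories up to tick $k$ coincide with probability at least $0.9$. On that event, $\hat r$ has error at least $\delta/2$ in at least one of the two systems. One of them therefore has such an error with probability at least $0.45$, as claimed.

*Part 1: an event on which the histories coincide.*

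Define a recursion that ignores link 4, starting from $y(0)=(2,2,7)$:

$$\begin{aligned}
y_1(i+1)&=y_1+a_i\big(6+\omega_i-y_1-2\min(y_1,y_2)\big),\\
y_2(i+1)&=y_2+a_i\big(6-y_2-2\min(y_1,y_2)\big),\\
y_3(i+1)&=y_3+a_i\big(11-y_1-y_2-y_3\big).
\end{aligned}$$

The right sides are evaluated at tick $i$. The difference $Y_i=y_1(i)-y_2(i)$ satisfies

$$Y_{i+1}=(1-a_i)Y_i+a_i\omega_i, \tag{10}$$

so $|Y_i|\le1$. Also

$$y_2(i+1)-2=(1-3a_i)(y_2(i)-2)+2a_i(-Y_i)^+.$$

Since $a_i\le1/3$, it follows in turn that $y_2\in[2,8/3]$, $y_1\in[1,11/3]$ and $y_3\in[4,8]$. Put

$$H_i=\max_{0\le m\le i}\sum_{t=m}^{i-1}a_t(\delta-|Y_t|),\qquad \mathcal E=\{H_i\le4\text{ for all }i\le k\}.$$

We claim that on $\mathcal E$, in both systems and for all $i\le k$,

$$(\eta_1,\eta_2,\eta_3)(i)=y(i),\qquad \eta_4(i)-y_3(i)\ge4-H_i. \tag{11}$$

This is true at $i=0$. If it is true at $i$, then $\eta_4(i)\ge y_3(i)>\max(y_1(i),y_2(i))$. The rates at tick $i$ are therefore

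$$\big(y_1,\ y_2,\ \min(y_1,y_2),\ \min(y_1,y_2),\ y_3\big). \tag{12}$$

So the first three LCPs follow $y$ for another step. The load on link 3 exceeds the load on link 4 by $y_1+y_2-2\min(y_1,y_2)=|Y_i|$. Allowing for truncation at 12, and using $y_3\le8$, we get

$$\eta_4(i+1)-y_3(i+1)\ge\min\big(4,\ 4-H_i+a_i(|Y_i|-\delta)\big)=4-H_{i+1}.$$

This proves (11). The rates (12) do not involve $\delta'$, so the two histories coincide on $\mathcal E$.

*Part 2: large gains make $|Y|$ large.*

Cut $\{0,\dots,k-1\}$ greedily into segments whose gain sums lie in $[1,4/3)$. Pair consecutive segments into *blocks*. Each block has gain sum less than 3, and so does the remainder left at the end. There are at most $k/6$ blocks. Call a block *short* if it has at most $(400\delta)^{-2}$ ticks, and *long* otherwise.

Let $I$ be a short block, and condition on the noise before $I$. By (10),

$$\sum_{i\in I}a_iY_i=z_0+Z,\qquad Z=\sum_{j\in I}w_j\omega_j,\qquad w_j=a_j\Big(1-\prod_{t\in I,\ t>j}(1-a_t)\Big),$$

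where $z_0$ is determined by the past. For $j$ in the first segment of $I$, we have $w_j\ge(1-e^{-1})a_j\ge a_j/2$. The Cauchy–Schwarz inequality then gives

$$\mathbb EZ^2\ge\tfrac14(400\delta)^2=(200\delta)^2.$$

A sum of independent signs with fixed weights satisfies $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By the Paley–Zygmund inequality,

$$\mathbb P(|Z|\ge100\delta)\ge\tfrac13\big(\tfrac34\big)^2=\tfrac3{16}.$$

Since $Z$ is symmetric, $|z_0+Z|\ge100\delta$ with conditional probability at least $3/32$.

Put $G_I=\delta^{-1}\sum_{i\in I}a_i(\delta-|Y_i|)$. Then $G_I\le3$ always, and $G_I\le3-100$ with conditional probability at least $3/32$. Hence

$$\mathbb E\big[e^{G_I/50}\mid\text{past}\big]\le e^{3/50}\Big(1-\tfrac3{32}(1-e^{-2})\Big)<1. \tag{13}$$

*Part 3: the probability of $\mathcal E$.*

Consider the sum of $a_t(\delta-|Y_t|)$ over any interval of ticks. There are at most $k(400\delta)^2$ long blocks, so those inside the interval contribute at most

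$$3\delta\cdot k(400\delta)^2=0.48.$$

The incomplete pieces at the two ends contribute at most $6\delta\le0.06$. So if $\mathcal E$ fails, some run of consecutive members of the list of short blocks has $\sum_I G_I\ge1/\delta$.

Fix the first block of such a run. By (13), the exponentials $\exp(\sum_I G_I/50)$ along the run form a nonnegative supermartingale. Its maximal inequality bounds the probability that the sum ever reaches $1/\delta$ by $e^{-1/(50\delta)}=e^{-2k^{1/3}}$. A union bound over the first block gives

$$\mathbb P(\mathcal E^c)\le\frac k6e^{-2k^{1/3}}\le\frac16\Big(\frac32\Big)^3e^{-3}<0.1.\qquad\square$$

**Proof of Proposition 4.1:** Suppose that $e(k)=o(k^{-1/3})$. Take $C_1=\eta_1(0)=12$, measured exactly, so that $\eta_1$ stays at 12 and the rate is $\eta_2$. Let $C_2=6$, measured with independent, equiprobable $\pm1$ errors. Then

$$f(k):=\mathbb E(\eta_2(k)-6)^2=o(k^{-2/3}).$$

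If $a_2(k)\ge1$ and $|\eta_2(k)-6|\le1$, then $|\eta_2(k+1)-6|\ge1$. So $a_2(k)\ge1$ forces $f(k)+f(k+1)\ge1$. Hence $a_2(k)<1$ for large $k$. For these $k$ there is no truncation, and

$$f(k+1)=(1-a_2(k))^2f(k)+a_2(k)^2\ge f(k)-2a_2(k)f(k)+a_2(k)^2.$$

Sum this over $[k,2k)$ and write $A=A_2(k,2k)$. By the Cauchy–Schwarz inequality,

$$A^2/k\le(1+2A)\,o(k^{-2/3}),$$

so $A=o(k^{1/3})$. Summing over dyadic intervals gives $A_2(0,k)=o(k^{1/3})$.

For large $k$, condition (1) therefore holds with $\delta=k^{-1/3}$. Example 3.1 then gives $e(k)\ge k^{-1/3}$, a contradiction. $\square$

## 8 Final Remarks

Under Assumptions 4.1–4.3, iteration (2) converges on every network, with no coordination of the gains. Under the quantitative assumptions, its speed depends on the question asked. For a fixed network, large enough harmonic gains give the almost sure order of a sample mean. Over all capacities and initial states, the same gains leave an error of order at least $1/\log k$. For raw samples and the deterministic gains considered here, the best worst-case order is $k^{-1/3}$.

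The place at which one averages matters. Averaging the computed rates cannot overcome Theorem 4.4. Averaging the capacity samples before the update gives the order $k^{-1/2}$, and it needs only a running sum and a counter at each link.

Three limitations remain. The constants in our upper bounds grow very quickly with the size of the routing, and we have not tried to optimize them. The error bounds assume bounded delays and comparable gains, although Theorem 4.1 does not. Finally, the lower bounds do not cover gains that are chosen from the observations, and such rules may do better.

## References

[1] S. P. Abraham and A. Kumar, "On a Distributed Stochastic Approximation Approach for Max-Min Fair Rate Control of Flows in Packet Networks," manuscript, December 2004.

[2] S. P. Abraham and A. Kumar, "A Stochastic Approximation Approach for Max-Min Fair Adaptive Rate Control of ABR Sessions with MCRs," *Proc. IEEE Infocom*, 1998, pp. 1358–1365.

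[3] S. P. Abraham and A. Kumar, "Max-Min Fair Rate Control of ABR Connections with Nonzero MCRs," *Proc. IEEE Globecom*, 1997, pp. 498–502.

[4] V. S. Borkar, "Asynchronous Stochastic Approximations," *SIAM J. Control Optim.*, vol. 36, 1998, pp. 840–851.

[5] A. Charny, D. Clark and R. Jain, "Congestion Control with Explicit Rate Indication," *Proc. IEEE ICC*, 1995; arXiv:cs/9809082.

[6] H. P. Hayden, *Voice Flow Control in Integrated Packet Networks*, Master's thesis, MIT, 1981.

[7] Ł. Kruk, J. Lehoczky, K. Ramanan and S. Shreve, "An Explicit Formula for the Skorokhod Map on $[0,a]$," *Ann. Probab.*, vol. 35, 2007.

[8] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*, Springer, 1978.

[9] J. Mosely, *Asynchronous Distributed Flow Control Algorithms*, PhD thesis, MIT, 1984.

[10] B. T. Polyak and A. B. Juditsky, "Acceleration of Stochastic Approximation by Averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

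[11] A. Redder, A. Ramaswamy and H. Karl, "Stability and Convergence of Distributed Stochastic Approximations with Large Unbounded Stochastic Information Delays," arXiv:2305.07091.

[12] J. N. Tsitsiklis, "Asynchronous Stochastic Approximation and Q-Learning," *Machine Learning*, vol. 16, 1994.

[13] T. Voice and G. Raina, "Stability Analysis of a Max-Min Fair Rate Control Protocol (RCP) in a Small Buffer Regime," arXiv:0710.5830.

[14] I.-J. Wang, E. K. P. Chong and S. R. Kulkarni, "Equivalent Necessary and Sufficient Conditions on Noise Sequences for Stochastic Approximation Algorithms," *Adv. Appl. Probab.*, vol. 28, 1996, pp. 784–801.

[15] H. Yu, Y. Wan and R. S. Sutton, "Asynchronous Stochastic Approximation with Applications to Average-Reward Reinforcement Learning," arXiv:2409.03915.

[16] Y. Zhang, D. Huo, Y. Chen and Q. Xie, "Prelimit Coupling and Steady-State Convergence of Constant-Stepsize Nonsmooth Contractive SA," arXiv:2404.06023.

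## Appendix

**Proof of Lemma 5.3:** By symmetry we may suppose that $x(k)>y(k)$. Let $i<k$ be the last index with $x(i)\le y(i)$. For $i\le t<k$ we have $x(t+1)>y(t+1)$, so $x(t+1)>0$ and $y(t+1)<U$. Consequently

$$x(t+1)\le x(t)+\phi(t),\qquad y(t+1)\ge y(t)+\psi(t).$$

Subtract and sum over $t$. $\square$

**Proof of Lemma 5.4:** Lemma 5.3 with $\psi=0$ gives

$$|\eta_j(k)-\eta_j(m)|\le nUA_j(m,k)+\epsilon(m)\big(1+A_j(m,k)\big).$$

Assumptions 4.1 and 4.2 imply that $k-\tau_j(k)\to\infty$. So the right side tends to zero, uniformly over $k-\tau_j(k)\le m\le k$. Hence both $r_s(k)$ and $r_{sl}(k)$ differ from $R_s(\eta(k))$ by $o(1)$.

The increment in (2), before truncation, can now be written as $a_l(k)\big(h_l(\eta(k))+\xi_l(k)\big)$, where $\xi_l(k)=C_l(k)-C_l+o(1)$. By Assumption 4.3, there is a sequence $\epsilon'(m)\to0$ such that

$$\Big|\sum_{i=m}^{k-1}a_l(i)\xi_l(i)\Big|\le\epsilon'(m)\big(1+A_l(m,k)\big)\qquad\text{for all }l\text{ and all }k\ge m.$$

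To prove (i), put $\underline\eta(k)=\min_{j\in\mathcal J}\eta_j(k)$. Let $m$ be so large that the hypothesis applies from tick $m$ on and $\epsilon'(m)\le\gamma/2$. Suppose that $\underline\eta>t$ at the ticks $m+1,\dots,k$. Since $t\ge0$, none of these values of $\eta_j$, $j\in\mathcal J$, results from truncation at zero. Thus for every $j\in\mathcal J$,

$$\eta_j(k)\le\eta_j(m)+(nU+\gamma)a_j(m)+\epsilon'(m)-\tfrac\gamma2A_j(m,k). \tag{14}$$

Since $A_j(m,k)\to\infty$ as $k\to\infty$, it follows that $\underline\eta\le t$ infinitely often.

Now take a large $k$ with $\underline\eta(k)>t$. Let $m<k$ be the last tick with $\underline\eta(m)\le t$, and let $j$ attain the minimum at $m$. Then $m\to\infty$ as $k\to\infty$, and (14) gives $\underline\eta(k)\le t+o(1)$. This proves (i).

The same argument, applied to $U_l-\eta_l$ with the threshold $U_l-t$, proves (ii). $\square$

**Proof of Lemma 6.1:** List the distinct values among the $r_s^*$ and $\mu_s$ in increasing order. The gaps between consecutive values, together with the slacks, make at most $J=2|\mathcal S|+|\mathcal L|$ numbers. Put $P=\Gamma(2n|\mathcal S|+1)$.

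One of the $J+1$ disjoint intervals $(\varepsilon P^{m-1},\varepsilon P^m]$, $0\le m\le J$, contains none of these numbers. Let $\Delta$ be its right endpoint, so that $\varepsilon\le\Delta\le P^J\varepsilon$. Every gap and every slack is then either at most $\Delta/P$ or greater than $\Delta$.

Cut the list at the gaps greater than $\Delta$, and let $\pi$ send each value to the least value in its group. The map $\pi$ is nondecreasing, its distinct values differ by more than $\Delta$, and

$$0\le t-\pi(t)\le2|\mathcal S|\Delta/P.$$

Define

$$r_s'=\pi(r_s^*),\qquad\mu_s'=\pi(\mu_s),\qquad C_l'=\sum_{s\in\mathcal S_l}r_s'+d_l\,\mathbf 1\{d_l>\Delta\}.$$

Then $r'$ is feasible for $(C',\mu')$, and

$$0\le C_l-C_l'\le(2n|\mathcal S|+1)\Delta/P=\Delta/\Gamma.$$

Saturated links stay saturated. Since $\pi$ is nondecreasing, $r_s^*\le\max(\mu_s,r_u^*)$ implies $r_s'\le\max(\mu_s',r_u')$. Hence every bottleneck stays a bottleneck. So $(C',\mu',r')$ is a $\Delta$-separated instance within distance $\Delta/\Gamma$, and we may take $K_\Gamma=P^J$. $\square$

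**Proof of Lemma 6.2:** In this proof, constants may also depend on $\lambda$ and $T_0$. Let $h'$ be the drift of the nearby instance. Define

$$x(m)=\eta(m),\qquad x_l(t+1)=\big[x_l(t)+\bar a_l(t)h_l'(x(t))\big]_0^{U_l}.$$

The increments of $\eta_l$ and $x_l$ at tick $t$, before truncation, differ by

$$\begin{aligned}
&a_l(t)\big(C_l(t)-C_l\big)+a_l(t)\sum_{s\in\mathcal S_l}\big(R_s(\eta(t))-r_{sl}(t)\big)\\
&\qquad+\big(a_l(t)-\bar a_l(t)\big)h_l(\eta(t))+\bar a_l(t)\big(h_l(\eta(t))-h_l'(x(t))\big).
\end{aligned}$$

We bound, in absolute value, the sums of these four terms over a subinterval of $[m,m')$.

1. The first sum is at most $N$.
2. By (6), the second sum is at most $K\sum_{t=m}^{m'-1}a(t)^2\le Ka(m)$.
3. The coefficients $a_l(t)-\bar a_l(t)$ sum to zero over a complete frame, and by (6) the value $h_l(\eta(t))$ varies by at most $Ka(t)$ within a frame. So the complete frames contribute at most $K\sum_{t=m}^{m'-1}a(t)^2\le Ka(m)$. There are at most two incomplete frames, and they contribute at most $Ka(m)$.
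4. The fourth term at tick $t$ is at most $\kappa a(t)\big(n\|\eta(t)-x(t)\|+(n+1)\delta\big)$.

By Lemma 5.3, for $m\le i\le m'$,

$$\|\eta(i)-x(i)\|\le N+K\big(a(m)+\delta\big)+\kappa n\sum_{t=m}^{i-1}a(t)\|\eta(t)-x(t)\|.$$

The discrete Gronwall inequality gives

$$\max_{m\le i\le m'}\|\eta(i)-x(i)\|\le K\big(N+a(m)+\delta\big). \tag{15}$$

By Lemma 5.2(ii), $W(x(i))$ is nonincreasing in $i$. Put $w=\min(W(x(m)),g)$ and $y(i)=W(x(i))-W(x(m))+w$. Then $y(m)=w$ and $y(i)\le\min(W(x(i)),g)$. Applying Lemma 5.2(ii) again,

$$y(i+1)\le\big(1-\lambda a(i)\big)y(i).$$

Hence $y(m')\le e^{-\lambda T}w$, that is,

$$W(x(m'))\le W(x(m))-(1-e^{-\lambda T})w.$$

Since $W$ is $K_0$-Lipschitz, (15) now yields both (7) and (8). $\square$
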